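# Generalized second order symmetric duality: a counterexample and a short proof of a corrected strong duality theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strong duality theorem of Kim, Lee and Lee for mixed second order symmetric dual programs is false as printed: we give an explicit counterexample with two objectives. We then prove a corrected theorem by a feasible direction argument, without a multiplier rule. The corrected theorem assumes that the objectives share their support sets, that the Hessian is nonsingular, that certain gradients are independent, and that the second order variable vanishes or satisfies a sign condition forcing it to vanish. Examples show that neither the first nor the last assumption can be omitted.

*2020 Mathematics Subject Classification:* 90C29, 90C46.

*Key words and phrases:* Multiobjective programming, Support function, Second order symmetric duality, Feasible direction.

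## 1. Introduction

Symmetric dual programs go back to Dorn [2] and to Dantzig, Eisenberg and Cottle [1]. Mond [9] studied second order pairs, and Mond and Schechter [10] admitted support functions into the objective. Hou and Yang [6] combined these two features, and Yang et al. [13] treated several objectives. Kim, Lee and Lee [8] then proposed a mixed pair containing both a Wolfe type and a Mond–Weir type model. Their main result is the strong duality theorem [8, Theorem 3.2].

Related strong duality theorems have needed repair; see Gulati and Gupta [4], Husain and Ahmad [7], and Gupta and Kailey [5]. In second order converse duality, Yang, Yang and Teo [12] noticed that a definiteness assumption on third derivatives can conflict with the conclusion. The proofs of second order symmetric strong duality known to us all start from the Fritz John conditions.

Our aim was a simpler proof of [8, Theorem 3.2]. **That theorem cannot be proved at its printed strength, because it is false.** Example 1 satisfies all its hypotheses, yet the dual has no feasible point with the prescribed weights. The argument in [8] loses a term in its equation (7), and this invalidates the deduction that the second order variable $\bar p$ is zero. Its equations (14) and (15) also assume that different convex sets have common normals and common supporting points.

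We therefore prove a corrected statement, Theorem 3.2. It differs from the printed one as follows.

- The objectives are required to share their support sets. Theorem 4.3 allows arbitrary sets in a modified model.
- The hypothesis on third derivatives, whose only role in [8] is to give $\bar p=0$, is replaced by the assumption that $\bar p=0$ or that a sign condition holds.
- Every other hypothesis is kept, weakened or dropped.

The proof uses the value of the constraint as a variable in place of $p$. Solving one linear system then gives a variational inequality, from which dual feasibility and equality of the objectives are read off. This replaces the nonsmooth Fritz John theorem, the eleven relations (6)–(16) of [8], and the elimination of their multipliers. No third derivatives occur.

Section 2 fixes notation. Section 3 contains the weak, strong and converse duality theorems. Section 4 treats special cases and gives the counterexamples.

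## 2. Preliminaries

Inequalities between vectors are componentwise. We write $e_i$ for the $i$th unit vector, $E$ for the identity matrix, and $y_I$ for the subvector of $y$ with indices in $I$.

**Definition 2.1.** Suppose $K=(K_1,\dots,K_k)$ is to be minimized, and consider a feasible point with value $\bar K$. The point is

1. *weakly efficient* if no feasible point has $K<\bar K$;
2. *efficient* if no feasible point has $K\le\bar K$ and $K\ne\bar K$;
3. *properly efficient* if there is $M>0$ such that, whenever a feasible point has $K_i<\bar K_i$, some $j$ satisfies $\bar K_i-K_i\le M(K_j-\bar K_j)$.

For maximization, apply these definitions to the negative of the objective.

**Definition 2.2.** A real function on $\mathbb R^n$ is *sublinear* if it is subadditive and positively homogeneous.

**Definition 2.3.** The *support function* of a nonempty compact convex set $B$ is $s(x|B)=\max_{z\in B}x^Tz$.

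This function is convex. We use one standard fact about it [11, Corollary 23.5.3]:

$$
s(x|B)\ge s(\bar x|B)+z^T(x-\bar x)\ \text{ for all }x
\iff z\in B\ \text{ and }\ \bar x^Tz=s(\bar x|B). \tag{1}
$$

## 3. Generalized Second Order Symmetric Duality

Let $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^k$ be twice continuously differentiable. For $j=1,\dots,k$, let $B_j\subset\mathbb R^n$ and $C_j\subset\mathbb R^m$ be nonempty compact convex sets. Fix partitions $\{1,\dots,m\}=I\cup J$ and $\{1,\dots,n\}=A\cup D$. Weights always satisfy $\lambda>0$ and $\sum_j\lambda_j=1$. Put $h=\lambda^Tf$ and

$$
H=\nabla_{yy}h(x,y),\qquad g=\nabla_yh(x,y)-w+Hp,\qquad a=\nabla_xh(u,v)+z+\nabla_{xx}h(u,v)r .
$$

After collecting terms, the programs of [8] take the following form.

**(GMP)** Minimize $K(x,y,\lambda,w,p)$, where

$$
K_j=f_j(x,y)+s(x|B_j)-y^Tw-y_I^Tg_I-\tfrac12p^THp,
$$

subject to $g\le0$, $\ y_J^Tg_J\ge0$, and $w\in C_j$ for all $j$.

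**(GMD)** Maximize $G(u,v,\lambda,z,r)$, where

$$
G_j=f_j(u,v)-s(v|C_j)+u^Tz-u_A^Ta_A-\tfrac12r^T\nabla_{xx}h(u,v)r,
$$

subject to $a\ge0$, $\ u_D^Ta_D\le0$, and $z\in B_j$ for all $j$.

We include the weak duality argument of [8] for completeness. As in that argument, a function is second order $F$-concave when its negative is second order $F$-convex. These hypotheses are written out in the statement.

**Theorem 3.1 (Weak Duality).** *Let $(x,y,\lambda,w,p)$ and $(u,v,\lambda,z,r)$ be feasible for (GMP) and (GMD). Let $F$ and $\tilde F$ be sublinear functions with $F(b)\ge-u^Tb$ on $\mathbb R^n_+$ and $\tilde F(b)\ge-y^Tb$ on $\mathbb R^m_+$. Suppose that, for every $j$,*

$$
\begin{aligned}
f_j(x,v)-f_j(u,v)+(x-u)^Tz&\ge F\big(\nabla_xf_j+z+\nabla_{xx}f_j\,r\big)-\tfrac12r^T\nabla_{xx}f_j\,r,\\
f_j(x,y)-f_j(x,v)+(v-y)^Tw&\ge \tilde F\big(w-\nabla_yf_j-\nabla_{yy}f_j\,p\big)+\tfrac12p^T\nabla_{yy}f_j\,p,
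\end{aligned}
$$

*with derivatives at $(u,v)$ in the first line and at $(x,y)$ in the second. Then*

$$
\lambda^TK(x,y,\lambda,w,p)\ge\lambda^TG(u,v,\lambda,z,r). \tag{2}
$$

*Proof.* Add the inequalities with weights $\lambda_j$. Sublinearity, together with $F(a)\ge-u^Ta$ and $\tilde F(-g)\ge y^Tg$, gives

$$
h(x,y)+x^Tz-y^T(w+g)-\tfrac12p^THp\ \ge\ h(u,v)-v^Tw+u^T(z-a)-\tfrac12r^T\nabla_{xx}h(u,v)r .
$$

By feasibility, the left side is at most $\lambda^TK$ and the right side is at least $\lambda^TG$. ∎

From now on, bars denote values at a given feasible point $\bar P=(\bar x,\bar y,\bar\lambda,\bar w,\bar p)$. Derivatives are taken there unless stated otherwise.

The claim in [8, Theorem 3.2] concerns a thrice differentiable $f$ and an efficient point $\bar P$ satisfying:

- **(H1)** $\bar H$ is nonsingular;
- **(H2)** $\bar g_J\ne0$;
- **(H3)** $\nabla_{y_J}f_1,\dots,\nabla_{y_J}f_k,\bar w_J$ are linearly independent;
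- **(H4)** $\partial H/\partial y_i$ is positive or negative definite for some $i\in I$.

It asserts that some point $(\bar x,\bar y,\bar\lambda,\bar z,0)$ is dual feasible with value $\bar K$. It also asserts that this point is properly efficient under the hypotheses of weak duality.

Here is the corrected theorem. Its hypothesis (a) is (H1), and (b) follows from (H3).

**Theorem 3.2 (Strong Duality).** *Assume $B_j=B$ and $C_j=C$ for all $j$. Let $\bar P$ be weakly efficient for (GMP), and put $\sigma=\bar p^T(\nabla_yh-\bar w)+\bar y_I^T\bar g_I$. Suppose that*

*(a) $\bar H$ is nonsingular;*

*(b) the $k$ vectors $\nabla_{y_J}f_j-\bar w_J$ are linearly independent;*

*(c) $\bar p=0$, or $\bar H$ is positive definite and $\sigma\ge0$, or $\bar H$ is negative definite and $\sigma\le0$.*

*Put $\bar z=-\nabla_xh$. Then $(\bar x,\bar y,\bar\lambda,\bar z,0)$ is feasible for (GMD), and its value is $\bar K$.*

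*Suppose also that (2) holds for all feasible pairs with $\lambda=\bar\lambda$, as it does if they satisfy the hypotheses of Theorem 3.1. Then this point is properly efficient for (GMD) with $\lambda=\bar\lambda$ fixed.*

*Proof.* Fix $\lambda=\bar\lambda$. By (a), for $(x,y)$ near $(\bar x,\bar y)$ we may prescribe $g$ freely and recover $p$ from

$$
p=H^{-1}\big(g+w-\nabla_yh(x,y)\big). \tag{3}
$$

We therefore use $(x,y,g,w)$ as variables.

First, (c) always gives $\bar p=0$. Replacing $\bar g$ by $(1+t)\bar g$, with $|t|<1$, preserves feasibility. Along this line every $K_j$ has the same derivative at $t=0$, namely

$$
-\bar y_I^T\bar g_I-\bar p^T\bar g=-\sigma-\bar p^T\bar H\bar p .
$$

Weak efficiency makes this number zero, so either sign condition forces $\bar p=0$. In particular, $\bar g=\nabla_yh-\bar w$.

Next we claim that, for all $x\in\mathbb R^n$, $g\le0$ and $w\in C$,

$$
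\Delta:=s(x|B)-s(\bar x|B)-\bar z^T(x-\bar x)-\bar y^T(w-\bar w)-\bar y^T(g-\bar g)\ \ge\ 0. \tag{4}
$$

Suppose that $\Delta<0$. For $\eta\in\mathbb R^m$ with $\eta_I=0$ and small $t>0$, consider

$$
(x_t,y_t,g_t,w_t)=(\bar x,\bar y,\bar g,\bar w)+t\,(x-\bar x,\ \eta,\ g-\bar g,\ w-\bar w).
$$

Since $\bar p=0$, formula (3) gives $p_t=O(t)$, so the term $\frac12p^THp$ is $O(t^2)$. Convexity of $s(\cdot|B)$ now gives $K_j(t)\le\bar K_j+t\kappa_j+o(t)$, where

$$
\begin{aligned}
\kappa_j={}&(\nabla_{y_J}f_j-\bar w_J)^T\eta_J+(\nabla_xf_j)^T(x-\bar x)+s(x|B)-s(\bar x|B)\\
&-\bar y^T(w-\bar w)-\bar y_I^T(g-\bar g)_I .
\end{aligned} \tag{5}
$$

By (b), we can choose $\eta_J$ so that $\kappa_j=\Delta/2$ for every $j$. Averaging (5) with weights $\bar\lambda_j$ gives

$$
\Delta/2=\Delta+\bar g_J^T\eta_J+\bar y_J^T(g-\bar g)_J .
$$

Thus $(y_t)_J^T(g_t)_J$ has derivative $-\Delta/2>0$ at $t=0$, and it stays nonnegative for small $t>0$. Also $g_t\le0$ and $w_t\in C$ by convexity. These points are therefore feasible and have $K(t)<\bar K$. This contradicts weak efficiency and proves (4).

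Now vary one variable at a time in (4).

- Varying $x$ gives $\bar z\in B$ and $\bar x^T\bar z=s(\bar x|B)$, by (1).
- Varying $w$ gives $\bar y^T\bar w=s(\bar y|C)$.
- Replacing $\bar g_I$ by $0$ and by $2\bar g_I$ gives $\bar y_I^T\bar g_I=0$.

At $(\bar x,\bar y,\bar\lambda,\bar z,0)$ we have $a=0$. Hence this point is dual feasible, and its value $\bar G$ satisfies

$$
\bar G_j=f_j(\bar x,\bar y)+\bar x^T\bar z-\bar y^T\bar w=\bar K_j .
$$

Finally, under (2) this point maximizes $\bar\lambda^TG$, and Geoffrion's argument [3] applies. If a feasible point has $G_i>\bar G_i$, then

$$
0<\bar\lambda_i(G_i-\bar G_i)\le\sum_{j\ne i}\bar\lambda_j(\bar G_j-G_j)\le\max_j(\bar G_j-G_j).
$$

This is proper efficiency with $M=1/\min_i\bar\lambda_i$. ∎

**Theorem 3.3 (Converse Duality).** *Assume $B_j=B$ and $C_j=C$ for all $j$. Let $(\bar u,\bar v,\bar\lambda,\bar z,\bar r)$ be weakly efficient for (GMD). Evaluate all quantities there, and put $\tau=\bar r^T(\nabla_xh+\bar z)+\bar u_A^T\bar a_A$. Suppose that*

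*(a) $\nabla_{xx}h$ is nonsingular;*

*(b) the $k$ vectors $\nabla_{x_D}f_j+\bar z_D$ are linearly independent;*

*(c) $\bar r=0$, or $\nabla_{xx}h$ is positive definite and $\tau\ge0$, or $\nabla_{xx}h$ is negative definite and $\tau\le0$.*

*Then $(\bar u,\bar v,\bar\lambda,\nabla_yh,0)$ is feasible for (GMP) and has the same objective value. If (2) holds for all feasible pairs with $\lambda=\bar\lambda$, this point is properly efficient for (GMP) with $\lambda=\bar\lambda$ fixed.*

*Proof.* Apply Theorem 3.2 to $\tilde f(y,x)=-f(x,y)$, interchanging $B$ with $C$ and $(I,J)$ with $(A,D)$. This replaces $(g,a,K,G)$ by $(-a,-g,-G,-K)$. ∎

**Remark 3.1.** The condition $\bar p=0$ is necessary for the conclusion of Theorem 3.2 whenever $\bar H$ is negative definite, $\bar x_A\ge0$ and $\bar y_I\ge0$. Indeed, at any dual feasible point $(\bar x,\bar y,\bar\lambda,z,0)$,

$$
\bar K_j-G_j=\big[s(\bar x|B_j)-\bar x^Tz\big]+\big[s(\bar y|C_j)-\bar y^T\bar w\big]+\bar x_A^Ta_A+\big[-\bar y_I^T\bar g_I\big]+\big[-\tfrac12\bar p^T\bar H\bar p\big].
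$$

All five terms are nonnegative, and the last is positive unless $\bar p=0$.

## 4. Special Cases

### 4.1. Mond–Weir Type Symmetric Duality

For $I=A=\emptyset$, the number in (c) is $\sigma=\bar p^T(\nabla_yh-\bar w)$. Sign conditions of this kind come from the work on Mond–Weir models [6, 13]; hypothesis (c) adapts them to the mixed pair. Theorem 3.2 and Remark 3.1 together give an exact criterion.

**Theorem 4.1.** *Let $I=A=\emptyset$, and assume $B_j=B$ and $C_j=C$ for all $j$. Let $\bar P$ be weakly efficient, with $\bar H$ negative definite and hypothesis (b) of Theorem 3.2 satisfied. A dual feasible point $(\bar x,\bar y,\bar\lambda,z,0)$ with value $\bar K$ exists if and only if $\bar p=0$.*

### 4.2. Wolfe Type Symmetric Duality

For $J=\emptyset$, neither (H3) nor (b) can hold. The proof still works if we move all coordinates of $y$.

**Theorem 4.2.** *If $J=\emptyset$, Theorem 3.2 holds with (b) replaced by affine independence of $\nabla_yf_1,\dots,\nabla_yf_k$.*

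*Proof.* Only the choice of $\eta$ changes. For arbitrary $\eta\in\mathbb R^m$, the first term of (5) becomes $b_j^T\eta$, where $b_j=\nabla_yf_j-\nabla_yh$. Hence $\sum_j\bar\lambda_j\kappa_j=\Delta$ for every $\eta$.

By affine independence, the only linear relations among the $b_j$ are multiples of $\sum_j\bar\lambda_jb_j=0$. The map $\eta\mapsto(b_j^T\eta)_j$ therefore has range $\bar\lambda^\perp$, so we can make every $\kappa_j$ equal to $\Delta<0$. There is no constraint on $y_J^Tg_J$ to check, and (4) follows as before. ∎

### 4.3. Remarks and Examples

Unequal support sets can be handled by giving each objective its own vector, as in [13]. Define the *modified pair* as follows. Use variables $w^j\in C_j$ and $z^j\in B_j$, and put $w=\sum_j\lambda_jw^j$ and $z=\sum_j\lambda_jz^j$ in $g$ and $a$. Replace $y^Tw$ by $y^Tw^j$ in $K_j$, and $u^Tz$ by $u^Tz^j$ in $G_j$. Drop the constraints $w\in C_j$ and $z\in B_j$.

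**Theorem 4.3.** *For arbitrary sets $B_j,C_j$ as in Section 3, consider a weakly efficient point of the modified primal. Suppose that (a) and (c) of Theorem 3.2 hold and that the vectors $\nabla_{y_J}f_j-\bar w^j_J$ are linearly independent. Then some point $(\bar x,\bar y,\bar\lambda,(\bar z^j)_j,0)$ is feasible for the modified dual and has the same value. It is properly efficient for $\lambda=\bar\lambda$ if (2) holds for all feasible pairs of the modified programs with these weights.*

*Proof.* Repeat the proof of Theorem 3.2, moving each $w^j$ along a segment in $C_j$ and writing $B_j,w^j,\bar w^j$ in (5). Averaging gives (4) with $w=\sum_j\bar\lambda_jw^j$ and $B=\sum_j\bar\lambda_jB_j$, because $s(\cdot|B)=\sum_j\bar\lambda_js(\cdot|B_j)$.

Varying $w^j$ and $g$ gives $\bar y^T\bar w^j=s(\bar y|C_j)$ and $\bar y_I^T\bar g_I=0$. By (1), we can write $\bar z=\sum_j\bar\lambda_j\bar z^j$ with $\bar z^j\in B_j$, and

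$$
\sum_j\bar\lambda_j\big[s(\bar x|B_j)-\bar x^T\bar z^j\big]=0 .
$$

Each bracket is nonnegative, so each is zero. Equality of the values and proper efficiency follow as before. ∎

**Example 1 (a counterexample to [8, Theorem 3.2]).** Take $n=1$, $m=4$, $k=2$, $I=\{1\}$, $J=\{2,3,4\}$, and either choice of $A$. Let

$$
B_1=B_2=\{0\},\qquad C_1=C_2=\{e_4\},\qquad \bar y=(\tfrac45,\tfrac35,0,0)^T,\qquad c=-\bar y-e_3 .
$$

With $\rho=y^Ty$, define the real analytic functions

$$
\ell(y)=8\log\frac{3+\rho}{4}-3(\rho-1),
$$

$$
f_1=x^2+(c+e_4)^Ty,\qquad f_2=-x^2-x+(c+e_4)^Ty+\ell(y).
$$

Put $\varphi(\rho)=(1+3\rho)/(3+\rho)$, so that $\varphi'=8/(3+\rho)^2$. Then $\nabla\ell=-2\varphi y$ and $\nabla^2\ell=-2Q$, where $Q=\varphi E+2\varphi'yy^T$ is positive definite. Since $w=e_4$ at every feasible point,

$$
H=-2\lambda_2Q,\qquad g=c-2\lambda_2(\varphi y+Qp).
$$

We have $\varphi-2\rho\varphi'=3(1-\rho)^2/(3+\rho)^2$. Completing the square therefore gives

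$$
\begin{aligned}
K_1&=x^2+y_J^Tg_J+\lambda_2\big[2\rho\varphi+2y^TQp+p^TQp\big]\\
&=x^2+y_J^Tg_J+\lambda_2\Big[(y+p)^TQ(y+p)+\frac{3\rho(1-\rho)^2}{(3+\rho)^2}\Big].
\end{aligned} \tag{6}
$$

Also $K_2=K_1-2x^2-x+\ell(y)$. Consider the point

$$
\bar P=\big(0,\ \bar y,\ (\tfrac12,\tfrac12),\ e_4,\ -\bar y\big).
$$

*The point is efficient.* At $\rho=1$ we have $\varphi=1$, $\varphi'=\frac12$ and $\varphi''=-\frac14$. Thus $\bar Q=E+\bar y\bar y^T$, $\bar g=-e_3$ and $\bar y_J^T\bar g_J=0$. So $\bar P$ is feasible and $\bar K=(0,0)$.

Suppose a feasible point, with any admissible $\lambda$, has $K\le(0,0)$. Every term of (6) is nonnegative, so $K_1=0$, $x=0$ and $\rho\in\{0,1\}$. Then $K_2=\ell(y)\ge0$, because $\ell$ decreases in $\rho$ and vanishes at $\rho=1$. Hence $K=(0,0)$.

*Hypotheses (H1)–(H4) hold.* The matrix $\bar H=-\bar Q$ is nonsingular, and $\bar g_J=(0,-1,0)^T\ne0$. The vectors in (H3) are

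$$
(-\tfrac35,-1,1)^T,\qquad(-\tfrac95,-1,1)^T,\qquad(0,0,1)^T,
$$

and their determinant is $-\frac65$. Finally,

$$
-\frac{\partial H}{\partial y_1}=\tfrac45(E-\bar y\bar y^T)+e_1\bar y^T+\bar ye_1^T
=\frac1{125}\begin{pmatrix}236&27&0&0\\27&64&0&0\\0&0&100&0\\0&0&0&100\end{pmatrix},
$$

which is positive definite.

*The conclusion fails.* The function $\bar\lambda^Tf$ is $-x/2$ plus a function of $y$. Since $z$ must be $0$, we get $a=-\frac12$ for all $u,v,r$. Thus (GMD) has no feasible point with $\lambda=\bar\lambda$.

The failure also occurs for objectives convex in $x$ and concave in $y$. Delete the terms in $x$ from $f_1$ and $f_2$. The same checks show that $\bar P$ is efficient and satisfies (H1)–(H4). The only candidate dual point, $(0,\bar y,\bar\lambda,0,0)$, is now feasible, but it has $G_1=c^T\bar y=-1\ne\bar K_1$.

**Remark 4.1.** We can locate the error in [8] and see why (H4) should be abandoned. Let $f$ be three times continuously differentiable, and let a feasible point $\bar P$ satisfy (H1) and (H4), with index $i\in I$. Keep $x,\lambda,g,w$ fixed, put $y=\bar y+te_i$, and determine $p$ by (3). This curve is feasible for small $|t|$, and along it

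$$
\frac{dK_j}{dt}=\frac{\partial f_j}{\partial y_i}-\frac{\partial h}{\partial y_i}+\frac12p^T\frac{\partial H}{\partial y_i}p . \tag{7}
$$

The contribution of the first two terms is missing from equation (7) of [8]. They cancel when averaged with the weights $\bar\lambda_j$, but need not cancel when averaged with Fritz John multipliers.

Moreover, $\frac{d}{dt}(Hp)=-He_i\ne0$, so $p\ne0$ for small $t\ne0$. By (7) and (H4), $\bar\lambda^TK$ is strictly monotone along the curve. This has two consequences.

- For $k=1$, no efficient point satisfies both (H1) and (H4).
- For any $k$, if (2) holds for all feasible pairs with weights $\bar\lambda$, then no dual feasible point with these weights has value $\bar K$.

**Example 2.** This example shows that the hypotheses of Theorem 3.2, including (2), can hold together. It also shows that the assumption of common support sets cannot be omitted.

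Take $n=1$, $m=3$, $k=2$, $I=A=\{1\}$, $C_1=C_2=[-1,1]^3$ and $B_2=[-1,1]$. Let $B_1$ be either $[-1,1]$ or $\{0\}$, and put

$$
f_1=\tfrac12x^2-\tfrac12y^Ty-y_2,\qquad f_2=\tfrac12x^2-x-\tfrac12y^Ty-y_3 .
$$

At every primal feasible point,

$$
\lambda^TK=\tfrac12x^2+\lambda_1s(x|B_1)+\lambda_2(|x|-x)+\tfrac12\|y+p\|_2^2+y_J^Tg_J\ge0 .
$$

The point $\bar P=(0,0,(\frac12,\frac12),0,0)$ is feasible with value $(0,0)$, so it is efficient. It satisfies (a)–(c), since $\bar H=-E$, the vectors in (b) are $(-1,0)^T$ and $(0,-1)^T$, and $\bar p=0$. Inequality (2) holds for $\lambda=\bar\lambda$, because

$$
\bar\lambda^TG=-\tfrac12(u+r)^2-\tfrac12v^Tv-\tfrac12(v_2+v_3)-\|v\|_1\le0 .
$$

If $B_1=[-1,1]$, Theorem 3.2 gives a properly efficient dual point with $\bar z=\frac12$. If $B_1=\{0\}$, then $z$ must be $0$, and the point $(0,0,\bar\lambda,0,0)$ is infeasible because $a=-\frac12$.
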